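# A Sharp Convergence Threshold for Dai–Yuan-type Projection Methods for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for convex constrained nonlinear equations usually truncate the conjugate gradient parameter to force sufficient descent and bounded directions. We study a family of Dai–Yuan-type rules that imposes neither property. The family is indexed by $(\theta,\lambda)\in[0,1]^2$, where $\theta$ weights a correction of the numerator and $\lambda$ an enlargement of the denominator. We prove that the rule guarantees convergence on all solvable Lipschitz monotone problems if and only if $2\theta+\lambda\ge2$. If $2\theta+\lambda>2$, Lipschitz continuity can be relaxed to local Hölder continuity with exponent above $1/2$, and to continuity alone when there is no constraint. In particular, the safeguard in the method of Kumam, Vigo-Aguiar and Kumam can be deleted on these problems. The classical Dai–Yuan parameter, in contrast, fails on a linear equation in the plane.

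**Keywords:** Derivative-free method; Dai–Yuan parameter; Global convergence; Monotone equations; Projection method

**MSC:** 65H10; 90C56; 47H05

## 1. Introduction

We consider the problem

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous. For large monotone problems, a standard approach combines the hyperplane projection of Solodov and Svaiter [15] with the directions

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}. \tag{2}$$

Here $F_k=F(x_k)$, and we write $y_{k-1}=F_k-F_{k-1}$.

The general convergence frameworks for such methods [6, 9, 14] rest on conditions of the type

$$F_k^Td_k\le-c_1\|F_k\|^2,\qquad \|d_k\|\le c_2\|F_k\|, \tag{3}$$

with constants $c_1,c_2>0$. For directions of this kind, Lipschitz continuity is known to be unnecessary, and monotonicity can be weakened to pseudomonotonicity; see [4, 8, 13] and the references in [8]. Cheng [1] treated the Polak–Ribière–Polyak parameter, which is small when $y_{k-1}$ is small. The Dai–Yuan parameter $\|F_k\|^2/d_{k-1}^Ty_{k-1}$ of [2] behaves in the opposite way, and its adaptations to (1), such as [12, 16], alter the formula to obtain sufficient descent.

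Zhu, Zhang and Wang [18] corrected the Dai–Yuan numerator for minimization problems. Kumam, Vigo-Aguiar and Kumam [10] carried this correction over to (1) in the form

$$\beta_k=\frac{\|F_k\|^2-\Delta_k}{\|d_{k-1}\|\max\{\|y_{k-1}\|,\ \sigma\|F_k\|\}},\qquad
\Delta_k=\frac{(F_k^Td_{k-1})^2\,|F_k^TF_{k-1}|}{\|F_k\|\|F_{k-1}\|\|d_{k-1}\|^2}. \tag{4}$$

Their main result [10, Theorem 2.5] is global convergence for solvable Lipschitz monotone problems. The proof uses (3) with $c_1=1-1/\sigma$, so it needs $\sigma>1$, although their experiments use $\sigma=0.8$. It draws no benefit from $\Delta_k$.

We show that the correction $\Delta_k$ can replace the safeguard $\sigma$, and we find exactly how much correction is needed. For $\theta,\lambda\in[0,1]$, we allow **any** parameter satisfying

$$\beta_k\ge0,\qquad
\beta_k\Big[(1-\lambda)\,d_{k-1}^Ty_{k-1}+\lambda\|d_{k-1}\|\|y_{k-1}\|\Big]\le\|F_k\|^2-\theta\Delta_k. \tag{5}$$

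The pair $(\theta,\lambda)=(0,0)$ gives the Dai–Yuan bound. The pair $(1,0)$ puts the corrected numerator over the Dai–Yuan denominator. The pair $(1,1)$ covers (4) for every $\sigma\ge0$. When the bracket is small, (5) allows very large $\beta_k$, and when it is nonpositive, (5) gives no upper bound at all.

For solvable problems, with the line search of [10], we prove the following.

- If $2\theta+\lambda\ge2$, the iterates converge to a solution for every locally Lipschitz pseudomonotone $F$.
- If $2\theta+\lambda>2$, they converge for every monotone $F$ that is locally Hölder with exponent above $1/2$. If also $C=\mathbb R^n$, they converge for every continuous monotone $F$.
- If $2\theta+\lambda<2$, equality in (5) leads to failure for a plane rotation, from every sufficiently distant starting point.

For minimization, convergence theorems covering a whole range of $\beta_k$ were given by Gilbert and Nocedal [5] and by Dai and Yuan [3]. They use a Wolfe line search and the decrease of an objective function, neither of which is available here. We know of no earlier sharp range of this kind for (1). Our proof replaces (3) by an estimate showing that the slope $-F_k^Td_k/\|d_k\|$, divided by a suitable power of $\|F_k\|$, is almost nondecreasing.

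Section 2 presents the algorithm and its convergence analysis. Section 3 gives two test problems that show sharpness, and Section 4 concludes.

## 2. Algorithm and Convergence Result

The norm is Euclidean, and $P_C$ denotes the projection onto $C$, which is nonexpansive. Since $0\le\Delta_k\le\|F_k\|^2$, the choice $\beta_k=0$ always satisfies (5). We use this choice in (4) if $\sigma=0$ and $y_{k-1}=0$.

**Algorithm 1.**

**Input.** Choose $x_0\in C$, $r\in(0,1)$, $m\in(0,2)$, $\zeta,\mu>0$ and $\theta,\lambda\in[0,1]$. Set $k=0$.

**Step 0.** If $F_k=0$, stop. Otherwise compute $d_k$ by (2), with any $\beta_k$ satisfying (5).

**Step 1.** Let $\gamma_k$ be the largest $\gamma\in\{\mu r^w:w=0,1,\dots\}$ such that $x_k+\gamma d_k$ is not a zero of $F$ outside $C$ and

$$-F(x_k+\gamma d_k)^Td_k\ge\zeta\gamma\|F(x_k+\gamma d_k)\|\|d_k\|^2. \tag{6}$$

**Step 2.** Set $z_k=x_k+\gamma_kd_k$. If $F(z_k)=0$, stop; then $z_k$ solves (1).

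**Step 3.** Compute

$$x_{k+1}=P_C\Big[x_k-m\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big].$$

**Step 4.** Increase $k$ by one and return to Step 0.

The test (6) is that of Li and Li [11]. With (4), Algorithm 1 is the method analysed in [10], run with zero tolerance. We have only added the rejection of infeasible zeros, at which Step 3 would be undefined.

**Assumption 1.**

(A1) The solution set $C^*$ of (1) is nonempty.

(A2) $F(x)^T(x-p)\ge0$ for all $x\in\mathbb R^n$ and $p\in C^*$.

(A3) $F$ is continuous.

Condition (A2) holds if $F$ is monotone, that is, $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'$. It also holds if $F$ is pseudomonotone, that is, $F(x')^T(x-x')\ge0$ implies $F(x)^T(x-x')\ge0$. Assumption 1 is in force throughout this section.

**Lemma 2.1.** *Every direction satisfies $F_k^Td_k<0$, and Step 1 ends after finitely many trials.*

*Proof.* We use the induction of [2]. The inequality is clear if $k=0$ or $\beta_k=0$. Otherwise (5) gives $\beta_kd_{k-1}^Ty_{k-1}\le\|F_k\|^2$, so

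$$F_k^Td_k=-\|F_k\|^2+\beta_kd_{k-1}^Ty_{k-1}+\beta_kF_{k-1}^Td_{k-1}<0.$$

By continuity, for all small $\gamma>0$ the test (6) holds and $F(x_k+\gamma d_k)\ne0$. ∎

In the next four lemmas we assume that the algorithm does not stop. Put

$$D_k=\frac{d_k}{\|d_k\|},\qquad U_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad g_k=-F_k^TD_k>0,$$

$$s_k=\gamma_k\|d_k\|,\qquad b_k=-U_k^TD_k,\qquad h_k=b_ks_k=U_k^T(x_k-z_k).$$

Then $x_{k+1}=P_C[x_k-mh_kU_k]$, and (6) reads $b_k\ge\zeta s_k$. Hence

$$h_k\le s_k\le\frac1\zeta,\qquad \zeta s_k^2\le h_k\le\frac{b_k^2}{\zeta},\qquad\|x_{k+1}-x_k\|\le2h_k. \tag{7}$$

The next lemma is the usual estimate for hyperplane projections [15].

**Lemma 2.2.** *For every $p\in C^*$, the sequence $\{\|x_k-p\|\}$ is nonincreasing, and*

$$\sum_kh_k^2\le\frac{\|x_0-p\|^2}{m(2-m)},\qquad\sum_kh_kU_k^T(z_k-p)<\infty. \tag{8}$$

*Proof.* Since $U_k^T(x_k-p)=h_k+U_k^T(z_k-p)$, nonexpansiveness gives

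$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-m(2-m)h_k^2-2mh_kU_k^T(z_k-p).$$

By (A2), $U_k^T(z_k-p)\ge0$. Summing over $k$ completes the proof. ∎

Fix $p\in C^*$ and consider the closed ball with centre $p$ and radius $\|x_0-p\|+1/(r\zeta)$. Let $M$ be the maximum of $\|F\|$ on this ball, and let $\omega$ be the modulus of continuity of $F$ there.

**Lemma 2.3.** *If $\gamma_k<\mu$, then*

$$g_k\le\omega(s_k/r)+\zeta Ms_k/r. \tag{9}$$

*If $\inf_k\|F_k\|>0$, then (9) holds for all large $k$, and $s_k$, $y_k$ and $g_k$ tend to zero.*

*Proof.* If $\gamma_k<\mu$, the point $z'=x_k+(s_k/r)D_k$ lies in the ball and was rejected. For either reason of rejection,

$$-F(z')^TD_k\le\zeta(s_k/r)\|F(z')\|.$$

Adding $(F(z')-F_k)^TD_k\le\omega(s_k/r)$ proves (9).

By (7) and (8), $s_k\to0$ and $y_k\to0$. Lemma 2.1 gives $F_k^Td_{k-1}\le\|y_{k-1}\|\|d_{k-1}\|$, so

$$\|d_k\|^2\ge\|F_k\|^2-2\beta_k\|d_{k-1}\|\|y_{k-1}\|+\beta_k^2\|d_{k-1}\|^2\ge\|F_k\|^2-\|y_{k-1}\|^2.$$

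If $\inf_k\|F_k\|>0$, it follows that $\gamma_k=s_k/\|d_k\|\to0$. Thus (9) applies for large $k$ and gives $g_k\to0$. ∎

To contradict $g_k\to0$, we compare consecutive slopes. For $k\ge1$ we use the following normalized quantities, with the index $k$ suppressed:

$$N=\|F_k\|,\quad f=\frac{F_k}{N},\quad y=\frac{y_{k-1}}N,\quad D=D_{k-1},\quad B=\frac{\beta_k\|d_{k-1}\|}{N},$$

$$Y=\|y\|,\quad q=y^TD,\quad c=\frac{g_{k-1}}N,\quad t=-f^TD=c-q,$$

$$E=\frac{Y-q}{c}\ge0,\qquad \ell=\log\frac{\|F_k\|}{\|F_{k-1}\|}=-\log\|f-y\|.$$

Thus $d_k/N=-f+BD$. The number $E$ measures how far $y$ is from pointing along $D$:

$$\|y-YD\|=\sqrt{2cYE}\le E+\tfrac12cY. \tag{10}$$

**Lemma 2.4.** *Suppose $c,Y\le1/8$, and let $\min\{E,3Y\}\le E'\le E$. Then*

$$\log\frac{g_k}{g_{k-1}}\ge\lambda E'-2E'^2-(1-\theta)cY-c^2Y-12Y^2, \tag{11}$$

$$\ell\le E'-\tfrac12cY+2Y^2. \tag{12}$$

*Proof.* Let $a=|F_k^TF_{k-1}|/(\|F_k\|\|F_{k-1}\|)$. The distance from $f$ to the line spanned by $f-y$ equals $\sqrt{1-a^2}$ and is at most $Y$. Hence $a\ge a^2\ge1-Y^2$. Define

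$$Q=\max\{0,(1-\lambda)q+\lambda Y\}\le Y,\qquad v=\frac{Q}{1-\theta at^2}.$$

Since $\Delta_k=N^2at^2$, condition (5) gives $Bv\le1$. Since $|t|\le1/4$, we have

$$v\le Y(1+2t^2)\le Y(1+4c^2+4Y^2).$$

Therefore

$$v\le2Y,\qquad vc\le cY+c^2Y+Y^2. \tag{13}$$

The function $\chi(w)=(w+t)/\sqrt{1+2wt+w^2}$ is at most $1$ and has derivative $(1-t^2)(1+2wt+w^2)^{-3/2}>0$. The ratio $g_k/N$ equals $\chi(1/B)$ if $B>0$, and equals $1$ if $B=0$. In both cases $g_k/N\ge\chi(v)$, that is,

$$\frac{g_k}{g_{k-1}}\ge\frac{1+X}{\sqrt{1+2Z}},\qquad X=\frac{v-q}{c},\qquad Z=vt+\frac{v^2}2\le vc+4Y^2.$$

Now $v-q=(Q-q)+\theta avt^2$, with $Q-q\ge\lambda(Y-q)$ and $t^2\ge c^2-2cY$. Hence

$$X\ge\lambda E+\theta av(c-2Y)\ge X':=\lambda E'+\theta vc-5Y^2.$$

We have $|\theta vc-5Y^2|\le Y$, so $X'\ge-1/2$ and $X'^2\le2E'^2+2Y^2$. Using $\log(1+X')\ge X'-X'^2$ and $\log(1+2Z)\le2Z$, we obtain

$$\log\frac{g_k}{g_{k-1}}\ge\lambda E'-2E'^2-(1-\theta)vc-11Y^2.$$

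Together with (13), this proves (11).

Next, $\|f-y\|\ge1-f^Ty$ gives $\ell\le f^Ty+Y^2\le2Y$. This proves (12) if $E'\ge3Y$. Otherwise $E'=E$, and (10) gives

$$f^Ty\le-tY+\|y-YD\|\le E-\tfrac12cY+Y^2.$$

So (12) holds in this case too. ∎

Without Lipschitz continuity, the errors $Y^2$ in Lemma 2.4 need not be summable. We control them by monotonicity at the three points $x_{k-1}$, $z_{k-1}$ and $x_k$. A related comparison appears in the last-iterate analysis of the extragradient method [7].

**Lemma 2.5.** *Let $F$ be monotone, and put $u=F(z_{k-1})/N$ and $\eta=\|u-f\|$. If $\eta\le1/2$, then $b_{k-1}\le2c$. If also $C=\mathbb R^n$ and $Y\le1/8$, then, with $E'=\min\{E,\sqrt Y\}$,*

$$\ell\le-\tfrac14Y^2+2(5\eta+\sqrt Y)(E'+cY). \tag{14}$$

*Proof.* Write $b,s,U$ for $b_{k-1},s_{k-1},U_{k-1}$. Monotonicity at $x_{k-1},z_{k-1}$ gives $b\|u\|\le c$. Since $\|u\|\ge1/2$, we get $b\le2c$.

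Let $C=\mathbb R^n$. Then $x_k-x_{k-1}=-mbsU$ and $z_{k-1}-x_k=s(D+mbU)$. Monotonicity at these two pairs of points gives

$$u^Ty\le0,\qquad(u-f)^TD\ge-mb\eta\ge-4c\eta.$$

With (10), it follows that

$$f^Ty\le-(u-f)^Ty\le4\eta cY+\eta\|y-YD\|\le5\eta(E+cY).$$

Let $e=\max\{0,f^Ty\}$. Since also $e\le Y$, either value of $E'$ gives $e\le(5\eta+\sqrt Y)(E'+cY)$. Finally,

$$\|f-y\|^2\ge1+Y^2-2e\ge(1+Y^2)(1-2e).$$

Taking logarithms yields $\ell\le-Y^2/4+2e$. ∎

We can now prove the main result.

**Theorem 2.6.** *Let Assumption 1 hold, together with one of the following conditions.*

*(a) $2\theta+\lambda\ge2$, and $F$ is locally Lipschitz.*

*(b) $2\theta+\lambda>2$, and $F$ is monotone and locally Hölder with exponent $\nu>1/2$.*

*(c) $2\theta+\lambda>2$, $F$ is monotone, and $C=\mathbb R^n$.*

*(d) $F$ is locally Lipschitz, and some $p\in C^*$ satisfies $F(x)^T(x-p)>0$ for all $x\in C\setminus C^*$.*

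*(e) There are $\kappa\in(0,1)$ and $\sigma>0$ such that, for each $k\ge1$, either $\beta_kd_{k-1}^Ty_{k-1}\le\kappa\|F_k\|^2$ or $\beta_k\|d_{k-1}\|\le\|F_k\|/\sigma$.*

*Then Algorithm 1 either stops at a solution of (1) or generates a sequence $\{x_k\}$ that converges to one.*

*Proof.* Suppose that the algorithm does not stop. It suffices to prove $\liminf_k\|F_k\|=0$. Indeed, the bounded sequence $\{x_k\}$ then has a cluster point in $C^*$, and Lemma 2.2, applied to that point, gives convergence.

Assume instead that $\epsilon:=\inf_k\|F_k\|>0$. By Lemma 2.3, $g_k$, $c$ and $Y$ tend to zero, so Lemma 2.4 applies for large $k$. In each case we find $K\ge0$ such that $g_k/\|F_k\|^K$ is bounded away from zero. Since $\|F_k\|\ge\epsilon$, this contradicts $g_k\to0$.

*Case (a).* Take $E'=\min\{E,3Y\}$ and subtract $\lambda$ times (12) from (11). The terms $\lambda E'$ cancel, leaving

$$\log\frac{g_k}{g_{k-1}}-\lambda\ell\ge\Big(\theta+\frac\lambda2-1\Big)cY-c^2Y-32Y^2\ge-c^4-33Y^2.$$

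Lipschitz continuity gives $Y=O(h_{k-1})$. By (9) and (7), it also gives $c^4=O(s_{k-1}^4)=O(h_{k-1}^2)$. The right-hand side is therefore summable by (8). The left-hand side is the increment of $\log(g_k/\|F_k\|^\lambda)$, so we may take $K=\lambda$.

*Cases (b) and (c).* Put $\delta=\theta+\lambda/2-1$, so that $0<\delta\le\lambda/2$. Take $E'=\min\{E,\sqrt Y\}$, which tends to zero and is admissible in Lemma 2.4 once $Y\le1/9$. For large $k$, (11) and (12) give

$$\begin{aligned}
\log\frac{g_k}{g_{k-1}}-(\lambda-\delta)\ell
&\ge\delta E'-2E'^2+\frac\delta2cY-c^2Y-14Y^2\\
&\ge\frac\delta4(E'+cY)-14Y^2.
\end{aligned} \tag{15}$$

Moreover $\eta\to0$ in Lemma 2.5, because $z_{k-1}-x_k\to0$.

In case (b), Lemma 2.5 and (7) give $h_{k-1}\le4c^2/\zeta$. Hence $Y=O(c^{2\nu})=o(c)$, and the right-hand side of (15) is eventually nonnegative. We may take $K=\lambda-\delta$.

In case (c), (14) gives $-56\ell\ge14Y^2-o(1)(E'+cY)$. Adding this to (15) shows that

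$$\log\frac{g_k}{g_{k-1}}-(\lambda-\delta+56)\ell\ge0$$

for large $k$. We may take $K=\lambda-\delta+56$.

*Case (d).* Since $z_k-x_k\to0$, every cluster point of $\{z_k\}$ lies in $C\setminus C^*$. By compactness, $\liminf_kU_k^T(z_k-p)>0$. Thus (8) gives $\sum_kh_k<\infty$, and $Y$ is summable. With $E'=\min\{E,3Y\}$, (11) gives $\log(g_k/g_{k-1})\ge-4Y$. We may take $K=0$.

*Case (e).* Either $Bq\le\kappa$ or $Bq\le Y/\sigma$, so $Bq\le\kappa$ for all large $k$. Then

$$\frac{g_k}{N}=\frac{1-Bq+Bc}{\|-f+BD\|}\ge\frac{1-\kappa+Bc}{1+B}\ge\min\{1-\kappa,c\}.$$

Hence $g_k\ge\min\{(1-\kappa)\epsilon,\ g_{k-1}\}$, and we may take $K=0$. ∎

Cases (d) and (e) allow $\theta=\lambda=0$. For a solvable problem, the strict inequality in (d) holds if $F$ is strictly monotone or is the gradient of a convex function.

**Corollary 2.7.** *Let Assumption 1 hold, and let $\beta_k$ be given by (4). The conclusion of Theorem 2.6 holds for every $\sigma>0$. It also holds for $\sigma=0$ in each of the following cases:*

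- *$F$ is locally Lipschitz;*
- *$F$ is monotone and locally Hölder with exponent above $1/2$;*
- *$F$ is monotone and $C=\mathbb R^n$.*

*Proof.* The parameter (4) satisfies (5) with $\theta=\lambda=1$. Apply (e) if $\sigma>0$, and (a), (b) or (c) if $\sigma=0$. ∎

For $\sigma>0$ there is also an iteration bound.

**Proposition 2.8.** *Let Assumption 1 hold, let $F$ be $L$-Lipschitz, and use (4) with $\sigma>0$. For every $\varepsilon>0$, at most $K_0\varepsilon^{-4}+1$ iterates satisfy $\|F_k\|>\varepsilon$. Here $K_0$ depends only on $L$, an upper bound for $\|x_0-p\|$, and the parameters of the algorithm.*

*Proof.* Consider an iteration $k$ that reaches Step 3; estimates (7)–(9) apply to such iterations. If $k\ge1$ and $\|y_{k-1}\|>\sigma\|F_k\|/2$, then $\|F_k\|\le4Lh_{k-1}/\sigma$.

Otherwise, either $k=0$, or $\beta_k\|d_{k-1}\|\le\|F_k\|/\sigma$ and the identity in the proof of Lemma 2.1 apply. In both cases,

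$$-F_k^Td_k\ge\tfrac12\|F_k\|^2,\qquad\tfrac12\|F_k\|\le\|d_k\|\le(1+1/\sigma)\|F_k\|.$$

Either $s_k=\mu\|d_k\|$ or (9) holds, and each implies $\|F_k\|=O(s_k)$.

By (7), we thus always have $\|F_k\|^4=O(h_{k-1}^2+h_k^2)$, with $h_{-1}=0$. Summing and using (8) proves the claim. ∎

## 3. Sharpness Examples

We analyse two linear test problems. The parameters $r,m,\zeta,\mu$ are arbitrary but fixed.

**Problem 1: Plane rotation.** Let $C=\mathbb R^2$ and $F(x)=Jx$, where $J$ is the counterclockwise rotation through $\pi/2$. This map is monotone and $1$-Lipschitz, and $C^*=\{0\}$.

**Theorem 3.1.** *Let $\theta,\lambda\in[0,1]$ satisfy $2\theta+\lambda<2$. There is $R_0$ such that the following holds for Problem 1 whenever $\|x_0\|\ge R_0$. Equality in (5) defines $\beta_k>0$ for every $k\ge1$, the resulting algorithm never stops, and*

$$\|F(x_k)\|\ge\tfrac12\|x_0\|\qquad\text{for all }k.$$

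*Proof.* Put $R=\|x_0\|$, $\rho_k=\|x_k\|=\|F_k\|$ and

$$\kappa_0=\min\{1-\theta,\ 2-2\theta-\lambda\}>0.$$

Since $U_k=Jz_k/\|z_k\|$, we have $U_k^Tx_k=h_k$. Hence

$$\rho_{k+1}^2=\rho_k^2-m(2-m)h_k^2,\qquad y_k=mh_k\frac{z_k}{\|z_k\|}. \tag{16}$$

We first check that the iteration is defined. We have $x_0^TD_0=0$. If $x_k^TD_k\ge0$, then

$$z_k^TD_k\ge s_k>0,\qquad x_{k+1}^TD_k\ge mh_kb_k>0.$$

So $z_k$ and $x_{k+1}$ are nonzero, and $d_k^Ty_k>0$. Equality in (5) then gives $\beta_{k+1}>0$, and $x_{k+1}^Td_{k+1}=\beta_{k+1}x_{k+1}^Td_k>0$. By induction, the algorithm never stops and $x_k^TD_k\ge0$ for all $k$.

Let $\varphi_k\in[0,\pi/2)$ be the angle between $-F_k$ and $D_k$. We claim that, for large $R$,

$$\rho_{k-1}\ge R/2\quad\Longrightarrow\quad\varphi_k-\varphi_{k-1}\ge\frac{\kappa_0m\zeta}{4R}\,h_{k-1}^2. \tag{17}$$

We use the normalized quantities of Section 2 and drop the index $k-1$ from $z,b,s,h$. Constants in $O(\cdot)$ depend only on the parameters. Put $S=z^TD/\|z\|=\sqrt{1-b^2}$. By (16), $Y=mh/\rho_k$ and $q=YS$.

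Skew-symmetry gives $g_{k-1}=b\|z\|$. Also $|\|z\|-\rho_k|\le3/\zeta$ by (7). Therefore

$$t=\frac{b(\|z\|-msS)}{\rho_k}=b\big(1+O(R^{-1})\big)>0. \tag{18}$$

Let $\psi=\arccos t$ be the angle between $-F_k$ and $D$. The vector $D$ lies at clockwise angle $\pi/2-\varphi_{k-1}$ from $x_{k-1}$, and at clockwise angle $\pi/2-\psi$ from $x_k$. Thus

$$\sin(\psi-\varphi_{k-1})=-\frac{(Jx_{k-1})^Tx_k}{\rho_{k-1}\rho_k}
=Y\frac{x_{k-1}^Tz}{\rho_{k-1}\|z\|}=Y\sqrt{1-h^2/\rho_{k-1}^2}.$$

Since $h\le b/\zeta$, this gives

$$\psi-\varphi_{k-1}\ge Y\big(1-O(b^2R^{-2})\big). \tag{19}$$

The direction $d_k$ is a positive multiple of $D-vf$, where

$$v=\frac1B\le\frac{Y((1-\lambda)S+\lambda)}{1-\theta t^2}.$$

It lies between $D$ and $-f$, so

$$\psi-\varphi_k\le\tan(\psi-\varphi_k)=\frac{v\sqrt{1-t^2}}{1+vt}
\le Y\big((1-\lambda)S+\lambda\big)\Phi(t^2), \tag{20}$$

where $\Phi(w)=\sqrt{1-w}/(1-\theta w)$.

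As $\theta<1$, the function $\Phi$ is Lipschitz on $[0,1/2]$ and $\frac12$-Hölder on $[0,1]$. Using (18) and treating $b^2\le1/4$ and $b^2>1/4$ separately, we get $\Phi(t^2)=\Phi(b^2)+O(b^2R^{-1/2})$. Furthermore,

$$1-\big((1-\lambda)S+\lambda\big)\Phi(b^2)
=\frac{(1-S)\big(1-\theta+(1-\theta-\lambda)S\big)}{1-\theta b^2}\ge\frac{\kappa_0b^2}{2}.$$

Here we used $1-S\ge b^2/2$, and the fact that the second factor of the numerator is affine in $S\in[0,1]$, with endpoint values $1-\theta$ and $2-2\theta-\lambda$.

Subtracting (20) from (19) now gives $\varphi_k-\varphi_{k-1}\ge\kappa_0Yb^2/4$ for large $R$. Since $Y\ge mh/R$ and $b^2\ge\zeta h$, this proves (17).

Finally, suppose that $\rho_0,\dots,\rho_{k-1}\ge R/2$. Summing (17) and using $\varphi_k<\pi/2$ and (16), we obtain

$$\rho_k^2\ge R^2-\sum_{i<k}h_i^2\ge R^2-\frac{2\pi R}{\kappa_0m\zeta}\ge\frac{R^2}4$$

for large $R$. Induction completes the proof. ∎

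Theorems 2.6(a) and 3.1 together give the announced characterization.

**Corollary 3.2.** *Let $\theta,\lambda\in[0,1]$. Every run of Algorithm 1 on every solvable Lipschitz monotone problem (1) stops at or converges to a solution if and only if $2\theta+\lambda\ge2$.*

For $\theta=\lambda=0$, Theorem 3.1 shows that the classical Dai–Yuan parameter fails. Hence $\kappa=1$ cannot be allowed in Theorem 2.6(e), and the strict inequality in (d) cannot be dropped. With the Dai–Yuan denominator, that is, with $\lambda=0$, the full correction $\Delta_k$ suffices and no smaller multiple of it does.

**Problem 2: A line in $\mathbb R^3$.** For small $\tau>0$, put $\xi=2\zeta\tau$ and

$$F(x)=\frac1\mu\begin{pmatrix}0&-\tau(1+\xi^2)&0\\ \tau(1+\xi^2)&1-\xi&-1\\0&1&1-\xi\end{pmatrix}x,\qquad
x_0=\begin{pmatrix}1\\ \xi\tau\\ \tau\end{pmatrix},\qquad C=\mathbb Rx_0.$$

Then $F$ is monotone and $(2/\mu)$-Lipschitz, $0\in C^*$, and $\|x_0\|\le2$.

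**Proposition 3.3.** *Use (4) with any $\sigma\ge0$ on Problem 2. If $\tau$ is small enough, then $\|F_k\|\ge\tau/(2\mu)$ for all $k\le1/(16\zeta^2\tau^4)$. Hence the exponent in Proposition 2.8 cannot be improved.*

*Proof.* Direct multiplication gives

$$\mu F(x_0)=\big(-\xi\tau^2(1+\xi^2),\ \xi\tau,\ \tau\big)^T.$$

Suppose $x_k=\alpha x_0$ with $0<\alpha\le1$, and $d_k=-F_k$. The first trial point is a positive multiple of $(1,0,0)^T$, and $F$ at that point is a positive multiple of $(0,1,0)^T$. For this trial, $h_k=2\alpha\zeta\tau^2$ and $s_k^2\le2\alpha^2\tau^2$. So $h_k\ge\zeta s_k^2$, and the trial is accepted. Projection onto $C$ gives

$$x_{k+1}=\Big(1-\frac{4m\zeta^2\tau^4}{\|x_0\|^2}\Big)x_k.$$

The vectors $F_{k+1}$, $F_k$ and $d_k$ are parallel. Thus $\Delta_{k+1}=\|F_{k+1}\|^2$ and $d_{k+1}=-F_{k+1}$. By induction, $\|F_k\|\ge(1-8\zeta^2\tau^4)^k\tau/\mu$, and Bernoulli's inequality gives the stated bound. Taking $\tau=4\mu\varepsilon$ proves the last assertion. ∎

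This lower bound concerns the method of [10] with its line search (6). Other step rules are known to attain $O(\varepsilon^{-2})$; see [17] for the unconstrained case.

## 4. Conclusion

For Algorithm 1, the inequality $2\theta+\lambda\ge2$ is necessary and sufficient for guaranteed convergence on solvable Lipschitz monotone equations. Neither sufficient descent nor a bound on the directions has to be imposed. The convergence theorem of [10] extends to all $\sigma>0$ for continuous pseudomonotone maps, and to $\sigma=0$ under the conditions of Corollary 2.7. For $\sigma>0$, the worst-case iteration count of that method on Lipschitz monotone problems has order exactly $\varepsilon^{-4}$.

Two questions remain open. One is whether local Lipschitz continuity is needed on the line $2\theta+\lambda=2$. The other is whether Theorem 2.6(c) extends to every closed convex set $C$.
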